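\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\EE{\mathbb E}\def\RR{\mathbb R}\def\CC{\mathbb C}\def\FF{\mathbb F}
\def\cF{\mathcal F}\def\cM{\mathcal M}\def\cE{\mathcal E}
\def\cB{\mathcal B}\def\cC{\mathcal C}
\def\bA{\mathbf A}\def\bC{\mathbf C}\def\bD{\mathbf D}\def\bQ{\mathbf Q}
\def\bH{\mathbf H}\def\bM{\mathbf M}\def\bG{\mathbf G}\def\bW{\mathbf W}
\def\bR{\mathbf R}\def\fb{\mathfrak b}
\def\<{\langle}\def\>{\rangle}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

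\begin{document}
\title{\large\bf Mean-field stochastic linear quadratic control with random
coefficients and jumps: the multiplier equation, and a frequency theorem for
stationary coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Tang and Xiong represented the optimal control of a finite-horizon mean-field
linear-quadratic problem with random coefficients and jumps as a feedback
depending on two means and two Lagrange multipliers. For bounded coefficients,
a stabilizable system and a uniformly convex cost, we derive a single solvable
deterministic equation for these four functions. The horizon may be infinite,
the weights may be indefinite, and a continuous convex functional of the means
may be added to the cost. For stationary coefficients we reduce the mean-field
part of the problem to finite matrices. Stabilizability and uniform convexity
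on the half-line hold if and only if the Riccati equation without mean-field
terms has a stabilizing solution and three explicit matrix tests are passed.
For the quadratic cost, a characteristic determinant and the decay rate without
mean field then give the exact decay rate of the optimal pairs. If the convexity
is uniform in the horizon and the added cost is the integral of a convex function
with bounded Hessian, the optimal pair follows an exponential turnpike whose
means and multipliers are constant and solve a finite system of equations.

\section{Introduction}

We work on a complete probability space $(\Omega,\cF,\mathbb P)$ carrying a real
Brownian motion $W$ and an independent Poisson random measure $N$. The intensity
$\nu$ of $N$ is a $\sigma$-finite measure on $U_0$, and $\tilde N$ is the
compensated measure. The filtration $\FF=(\cF_t)$ is the augmentation of the one
generated by $W$, $N$ and an independent $\sigma$-field $\cF_0$. Fix
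$T\in(0,\infty]$. The state $X\in\RR^n$ and the control $u\in\RR^m$ are related by
\begin{equation}\label{state}
\left\{\begin{aligned}
dX={}&(AX+A_1\EE X+Bu+B_1\EE u)\,dt+(CX+C_1\EE X+Du+D_1\EE u)\,dW\\
&+\int_{U_0}(\alpha X_-+\alpha_1\EE X+\beta u+\beta_1\EE u)\,\tilde N(dt,d\zeta),\\
X(0)={}&\xi\in L^2(\cF_0;\RR^n),
\end{aligned}\right.
\end{equation}
with predictable random coefficients. Put $d=n+m$ and $w=(X_-,u)\in\RR^d$.
A predictable control is admissible if $\EE\int_0^T|w|^2dt<\infty$. Its quadratic
cost is
\begin{equation}\label{cost}
J(w)=\EE\Big\{\<GX(T),X(T)\>+\int_0^T\big(\<\bQ w,w\>+\<\bQ_1\EE w,\EE w\>\big)dt\Big\},
\end{equation}
where the weights are random symmetric matrices of any sign. All terminal terms
and terminal conditions are omitted when $T=\infty$. Let
$\Psi:L^2(0,T;\RR^d)\to\RR$ be convex and continuous.

\medskip\noindent{\bf Problem (MF-SLQ).} Minimize $J(w)+2\Psi(\EE w)$ over the
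admissible controls.\medskip

For deterministic coefficients and $\Psi=0$, Yong \cite{Y} solved the
finite-horizon problem with two Riccati equations. The infinite horizon is
treated in \cite{HLY,WXY} and the turnpike property in \cite{SY,BJ}. Versions
with regime switching and conditional means appear in \cite{MWY,MRW}. This theory
rests on a closed equation for the mean. For \eqref{state} there is none, since
$\EE[AX]$ is not determined by $\EE X$. We also mention the recent preprint
\cite{St} on mean-field stabilizability, with which we have not made a detailed
comparison.

Without mean-field terms, the finite-horizon Riccati equation with random
coefficients was solved by Tang \cite{T1,T2}, with jumps by Zhang, Dong and Meng
\cite{ZDM}, and with indefinite weights by Sun, Xiong and Yong \cite{SXY}. Ding,
Wen, Xiong and Zhang \cite{DWXZ} allow indefinite weights and jumps of finite
intensity. Infinite-horizon and ergodic problems with random coefficients are
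studied by Guatteri and Masiero \cite{GM} and by Lin and Touzi \cite{LT}.

To handle means and random coefficients together, Xiong and Xu \cite{XX}
introduced extended Lagrange multipliers (ELMs); see also \cite{SXZ} for a
terminal mean-field cost. Tang and Xiong \cite{TX} carried the method over to
\eqref{state}. They take $T<\infty$, $\Psi=0$, deterministic $\xi$, and
\begin{equation}\label{standard}
\bQ=\diag(Q,R),\quad\bQ_1=\diag(Q_1,R_1),\quad G,Q,Q_1,R_1\ge0,\quad R\ge\delta I.
\end{equation}
Their main result, \cite[Theorem 3.6]{TX}, writes the optimal control as an affine
feedback depending on the means $(a,b)=(\EE X,\EE u)$ and on multipliers
$(\lambda,\gamma)$. It takes the existence of the multipliers for granted. It
finds $(a,b)$ from a normal equation in $L^2$, although the underlying constrained
problem is feasible only on a proper subset of $L^2$, because $\EE X$ is absolutely
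continuous. Wei and Yong \cite{WY} have since developed an operator-valued Riccati
theory for a finite horizon and Brownian noise. Under positivity and structural
conditions it gives feedback laws independent of the initial state, a question
that we do not address.

We strengthen the theorem of Tang and Xiong in two steps. First, assuming only
boundedness, stabilizability and uniform convexity, we show that multipliers
exist and that $(a,b,\lambda,\gamma)$ solves one equation. Its linear part $\cM$
is invertible, with a bound that does not otherwise depend on $T$
(Theorem \ref{thm1}). This covers $T=\infty$ and nonquadratic $\Psi$.

Second, and this is the main contribution, for stationary coefficients we replace
the operator $\cM$ by an analytic $2d\times2d$ matrix function $\bM(z)$. It is
computed from the $n\times n$ Riccati equation and one linear backward stochastic
differential equation (BSDE). We obtain necessary and sufficient matrix tests for
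the hypotheses on the half-line and, for $\Psi=0$, the exact decay rate of the
optimal pairs (Theorem \ref{thm2}). If the convexity is uniform in $T$ and $\Psi$
is a smooth integral cost, the four functions can be replaced by constants, up to
exponential boundary layers in the optimal pair (Theorem \ref{thm3}). We know of
no earlier results of this kind for \eqref{state} with random coefficients.

The models for our tests are the Hautus test \cite{H} and the frequency theorem of
Kalman, Yakubovich and Popov (see \cite{Wi}). Their proofs use Wiener--Hopf
arguments in the manner of Gohberg and Krein \cite{GK}. The Lagrangian, the linear
BSDE and the form of the feedback come from \cite{XX,TX}.

Section 2 contains notation and estimates, and Section 3 the results. Section 4
treats the problem without mean-field terms, Section 5 the multipliers, and
Section 6 the stationary case.

\section{Preliminaries}

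Let $U=U_0\cup\{*\}$ and $\mu=\nu+\delta_*$. For a function $g$ on $U$ write
$\mu(g)=\int g\,d\mu$, let $|g|$ be its norm in $L^2(\mu)$, and put
$g\cdot d\bW=g(*)dW+\int_{U_0}g(\zeta)\tilde N(dt,d\zeta)$. Set $\bA=(A,B)$,
$\bC(*)=(C,D)$ and $\bC(\zeta)=(\alpha,\beta)(\zeta)$ on $U_0$. Define $\bA_1$ and
$\bC_1$ in the same way.

We write $\|\cdot\|$ for $L^2$ norms, $\|w\|_t^2=\EE\int_t^T|w|^2ds$,
$\EE_t=\EE[\,\cdot\,|\cF_t]$ and $I_t=[t,(t+1)\wedge T]$. The space of square
integrable predictable processes is $L^2_\FF$. The bracket $\<\cdot,\cdot\>$ is
extended \emph{bilinearly} to complex vectors. Consider
\begin{equation}\label{gen}
dX=(\bA w+\bA_1v+f)\,ds+(\bC w+\bC_1v+g)\cdot d\bW,\qquad X(t)=\xi\in L^2(\cF_t),
\end{equation}
where $v\in L^2(t,T;\RR^d)$ is deterministic and $f,g\in L^2_\FF$. A solution
$w=(X_-,u)\in L^2_\FF$ is called a \emph{$v$-pair from $(t,\xi)$ with forcing
$(f,g)$}. It is a \emph{mean-field pair} if $v=\EE w$. The forcing is zero unless
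it is mentioned. We use the following assumptions, of which (B) is always in force.
\begin{itemize}
\item[(B)] $|\bA|,|\bA_1|,|\bC|,|\bC_1|,|\bQ|,|\bQ_1|,|G|\le K_0$. The processes
are predictable and $G$ is $\cF_T$-measurable.
\item[(S)] From every $(t,\xi)$ there is a mean-field pair with
$\|w\|_t\le K_1\|\xi\|$.
\item[(C)] There is $\delta>0$ such that $J(w)\ge\delta\|w\|^2$ for all mean-field
pairs from $(0,0)$.
\end{itemize}
If $T<\infty$, then (S) holds with $u=0$, and \eqref{standard} implies (C) by
Gronwall's inequality. The positive constants $K,c$ below may change from line to
line. They depend on $T$ only through the constants in the hypotheses.

\begin{lemma}\label{energy}
Every $v$-pair from $(t,\xi)$ with forcing $(f,g)$ satisfies
\[
\EE\sup_s|X(s)|^2+\sum_{j\ge0}\sup_{s\in I_{t+j}}\|X(s)\|^2
\le K\big(\|\xi\|^2+\|(w,v,f,g)\|_t^2\big).
\]
If $T=\infty$, then $\|X(s)\|\le K\|(w,v,f,g)\|_s\to0$ as $s\to\infty$.
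\end{lemma}
\begin{proof}
It\^o's formula for $|X|^2$ and the Burkholder--Davis--Gundy inequality bound the
first term. The function $\|X(s)\|^2$ and the modulus of its derivative are at most
$K\EE|(w,v,f,g)(s)|^2$ a.e. This gives the other assertions.
\end{proof}

\begin{lemma}\label{forcing}
Under {\rm(S)}, for all $t,\xi,f,g$ there is a mean-field pair from $(t,\xi)$ with
forcing $(f,g)$ such that $\|w\|_t\le K(\|\xi\|+\|(f,g)\|_t)$.
\end{lemma}
\begin{proof}
First let $f=g=0$ and follow the pair in (S). Unless $T\le t+1+2K_1^2$, there is
$t_1\in[t+1,t+1+2K_1^2]$ with $\|X(t_1)\|^2\le\|\xi\|^2/2$. Apply (S) again at $t_1$
and repeat. This produces a pair with $\|w\|_s\le Ke^{-c(s-t)}\|\xi\|$.

For the forcing, start from $(t+j,0)$, use $u=0$ and $(f,g)$ on $I_{t+j}$, and
continue with an unforced pair of the kind just constructed. The result has norm at
most $Ke^{-c(i-j)}\|(f,g)1_{I_{t+j}}\|$ on $I_{t+i}$ for $i\ge j$. Add all these
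pairs, extended by zero to the left, and use Young's convolution inequality.
\end{proof}

The next lemma is Datko's argument \cite{D}.

\begin{lemma}\label{datko}
Under {\rm(S)} and {\rm(C)}, the cost \eqref{cost} on $[t,T]$ has a unique minimizer
among the mean-field pairs from $(t,\xi)$. It is linear in $\xi$, and
$\|X(s)\|+\|w\|_s\le Ke^{-c(s-t)}\|\xi\|$ for $s\ge t$.
\end{lemma}
\begin{proof}
The pairs form a nonempty closed affine space. The difference of two of them,
extended by zero, is a pair from $(0,0)$. So (C), (S) and Lemma \ref{energy} give a
unique minimizer, linear in $\xi$, with $\|w\|_t\le K\|\xi\|$. Its restriction to
$[s,T]$ is again optimal, so $\|w\|_s\le K\|X(s)\|$. By Lemma \ref{energy},
$\|X(s')\|\le K\|X(r)\|$ for $r\le s'$. Integration over $r\in[s,s']$ gives
$(s'-s)\|X(s')\|^2\le K\|X(s)\|^2$. Thus $\|X\|$ is halved over a fixed length of time.
\end{proof}

\section{Main results}

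Let $\Pi=(I_n,0)\in\RR^{n\times d}$. For symmetric $n\times n$ processes $P(t)$ and
$\Lambda(t,\zeta)$ put $\tilde P(\zeta)=P_-+1_{U_0}(\zeta)\Lambda(\zeta)$ and
\begin{align*}
\bH&=\begin{pmatrix}H_0&H\\H^\top&\Sigma\end{pmatrix}
=\bQ+\Pi^\top\big(P\bA+\mu(\Lambda\bC)\big)+\big(P\bA+\mu(\Lambda\bC)\big)^\top\Pi
+\mu(\bC^\top\tilde P\bC),\\
\bH_1&=\Pi^\top\big(P\bA_1+\mu(\Lambda\bC_1)\big)+\mu(\bC^\top\tilde P\bC_1),\qquad
\bH_2=\bQ_1+\mu(\bC_1^\top\tilde P\bC_1).
\end{align*}
Here $\Sigma$ is $m\times m$. The gain is $\Xi=-\Sigma^{-1}H^\top$, and for any pair
we write $\tilde u=u-\Xi X_-$. The Riccati equation, which contains no mean-field
coefficient, is
\begin{equation}\label{ric}
dP=-(H_0-H\Sigma^{-1}H^\top)\,dt+\Lambda\cdot d\bW,\qquad P(T)=G.
\end{equation}
A solution, with $|\Lambda|^2$ a.s.\ integrable on bounded intervals, is called
\emph{stabilizing} if $P$ is bounded, $\Sigma\ge cI$, and the following holds. For all
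$(t,\xi)$ and $\tilde u\in L^2_\FF$, the solution of \eqref{gen} with $v=f=g=0$ and
$u=\Xi X_-+\tilde u$ satisfies $\|w\|_t\le K(\|\xi\|+\|\tilde u\|_t)$.

\begin{lemma}\label{lric}
Equation \eqref{ric} has at most one stabilizing solution. It has one if {\rm(S)} and
{\rm(C)} hold.
\end{lemma}

Suppose that a stabilizing solution exists. Let $w^{t,\xi}$ be the $0$-pair from
$(t,\xi)$ with $\tilde u=0$. The argument of Lemma \ref{datko} gives $\kappa'>0$ with
\begin{equation}\label{decay}
\|X^{t,\xi}(s)\|+\|w^{t,\xi}\|_s\le Ke^{-\kappa'(s-t)}\|\xi\|
\quad\text{for all }\xi\text{ and }s\ge t.
\end{equation}
Fix such a $\kappa'$ and $\kappa\in(0,\kappa')$. We collect the means and multipliers
in one deterministic function
\[
y=(v,\ell),\quad v=(a,b),\quad\ell=(\lambda,\gamma),\qquad
[y]_t^2=\int_t^Te^{-2\kappa(s-t)}|y(s)|^2ds,
\]
and consider the linear BSDE
\begin{equation}\label{bsde}
d\phi=-(h+\Xi^\top M)\,dt+\psi\cdot d\bW,\quad\phi(T)=0,\qquad
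\binom hM=\bA^\top\phi+\mu(\bC^\top\psi)+\bH_1v+\ell.
\end{equation}
Put $p=\bA_1^\top\phi+\mu(\bC_1^\top\psi)$. Objects belonging to a second input $y'$
carry a prime.

\begin{lemma}\label{lbsde}
Let \eqref{ric} have a stabilizing solution and let $[y]_0<\infty$. Then \eqref{bsde}
has exactly one solution for which $e^{-\kappa t}\phi$ is bounded. It satisfies
\begin{equation}\label{est}
|\phi(t)|\le K[y]_t,\qquad\|(\psi,M,p)1_{I_t}\|\le K[y]_t.
\end{equation}
For finite $s\le T$, the map $y\mapsto(\phi,\psi)1_{[0,s]}$ is compact from the Hilbert
space with norm $[\,\cdot\,]_0$ into $L^2$.
\end{lemma}

Define a function of time, bilinear and symmetric in $(y,y')$, by
\begin{equation}\label{form}
\mathfrak c(y,y')=\EE\big[\<\bH_2v,v'\>+\<p-\ell,v'\>+\<p'-\ell',v\>-\<\Sigma^{-1}M,M'\>\big].
\end{equation}
Since $\sum_j[y]_j^2\le K\|y\|^2$, there is a bounded self-adjoint operator $\cM$ on
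$L^2(0,T;\RR^{2d})$ with $\<\cM y,y'\>_{L^2}=\int_0^T\mathfrak c(y,y')dt$. Let
$\bM_\infty(t)$ be the matrix of the form obtained by setting $\phi,\psi,\phi',\psi'$
equal to zero in \eqref{form}. Finally put
$r_\xi=\big(\EE[\bH_1^\top w^{0,\xi}],\ \EE w^{0,\xi}\big)$.

\begin{theorem}\label{thm1}
Let $T\in(0,\infty]$ and assume {\rm(B), (S), (C)}.

{\rm(i)} The operator $\cM$ is invertible, and $\|\cM^{-1}\|$ is bounded in terms of
$n,m,K_0,K_1,\delta$. If $T<\infty$, multiplication by $\bM_\infty$ is invertible and
differs from $\cM$ by a compact operator.

{\rm(ii)} Problem (MF-SLQ) has a unique optimal pair $w^*$. The inclusion
\begin{equation}\label{main}
0\in\cM y+r_\xi+\partial\Psi(v)\times\{0\}
\end{equation}
has a solution. For every solution $y$ we have $v=\EE w^*$ and
\begin{equation}\label{fb}
u^*=-\Sigma^{-1}(H^\top X^*_-+M).
\end{equation}
The solution is unique if $\Psi$ is G\^ateaux differentiable. For $\Psi=0$ it is
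$y=-\cM^{-1}r_\xi$.

{\rm(iii)} With $v=\EE w^*$, every $\ell\in L^2$ for which the $v$-pair generated by the
feedback \eqref{fb} has mean $v$ yields the same control $u^*$.
\end{theorem}

\begin{remark}
Our $\Sigma$ and $H^\top$ are the matrices $-\Theta$ and $N$ of \cite{TX}, and $M$ is the
same process. Thus \eqref{fb} is the feedback of \cite[Theorem 3.6]{TX}. In the setting
of that paper, \eqref{main} is a uniquely solvable Fredholm equation of the second kind.
It replaces both the constraint equations and the normal equation used there.
\end{remark}

We next assume stationarity.
\begin{itemize}
\item[(St)] $W$ and $N$ are defined on the whole time axis on their canonical space, with
the measure-preserving shifts $(\theta_t)_{t\in\RR}$. The $\sigma$-field $\cF_t$ is
generated by the increments before $t$. Each of $\bA,\bA_1,\bC,\bC_1,\bQ,\bQ_1$ is
\emph{stationary}, that is, of the form $\eta_0\circ\theta_t$.
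\end{itemize}
No Markov property or time regularity of the coefficients is required. Suppose that
\eqref{ric} has a stabilizing solution for $T=\infty$. By uniqueness it is stationary, so
it extends to $\RR$, and Lemma \ref{lbsde} applies on every half-line. Let
$\kappa_0\in(0,\infty]$ be the supremum of the rates $\kappa'$ for which \eqref{decay}
holds with some $K$.

For $y=e^{-zt}y_0$ with $y_0\in\CC^{2d}$ and $\re z>-\kappa_0$, uniqueness in
Lemma \ref{lbsde} gives
\begin{equation}\label{harm}
(\phi,\psi,M,p)(t)=e^{-zt}(\phi_0,\psi_0,M_0,p_0)\circ\theta_t\quad\text{for a.e.\ }t.
\end{equation}
We can therefore define a $2d\times2d$ matrix $\bM(z)$ and a Hermitian $d\times d$ matrix
$\bG(z)$ by
\begin{align*}
\<\bM(z)y_0,y_0'\>&=\mathfrak c(e^{-zt}y_0,e^{zt}y_0'),&&|\re z|<\kappa_0,\\
\<\bG(z)\ell_0,\bar\ell_0\>&=|\EE p_0-\ell_0|^2+\EE|M_0|^2\quad\text{for }y_0=(0,\ell_0),
&&\re z\ge0.
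\end{align*}
Let $\bD,\bD_1$ be the last $m$ columns of $\bC,\bC_1$, and $R_1$ the lower right
$m\times m$ block of $\bQ_1$. With $\Delta=\mu(\bD^\top\tilde P\bD_1)$, put
\[
\Upsilon=\EE\big[R_1+\mu(\bD_1^\top\tilde P\bD_1)-\Delta^\top\Sigma^{-1}\Delta\big]
+\big(I+\EE[\Sigma^{-1}\Delta]\big)^\top\big(\EE[\Sigma^{-1}]\big)^{-1}
\big(I+\EE[\Sigma^{-1}\Delta]\big).
\]
The following is our main theorem.

\begin{theorem}\label{thm2}
Let $T=\infty$ and assume {\rm(B)} and {\rm(St)}.

{\rm(i)} Conditions {\rm(S)} and {\rm(C)} hold together if and only if \eqref{ric} has a
stabilizing solution and
\begin{align}
&\det\bG(z)\ne0\quad\text{for }\re z\ge0,\label{hautus}\\
&\Upsilon>0,\qquad\det\bM(i\omega)\ne0\quad\text{for }\omega\in\RR.\label{freq}
\end{align}
Whenever a stabilizing solution exists, {\rm(S)} alone is equivalent to \eqref{hautus}.

{\rm(ii)} Assume {\rm(S)}, {\rm(C)} and $\Psi=0$. Let $\kappa_*$ be the supremum of the
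$\sigma$ for which $\|w^*\|_s\le K_\sigma e^{-\sigma s}\|\xi\|$ for all $s\ge0$ and
$\xi\in L^2(\cF_0)$. Then
\begin{equation}\label{rate}
\kappa_*=\inf\Big(\{\kappa_0\}\cup\{\re z:\ 0<\re z<\kappa_0,\ \det\bM(z)=0\}\Big).
\end{equation}
\end{theorem}

Taking $\bQ=I$ and $\bQ_1=0$ in (i) gives a criterion for stabilizability alone. For
constant deterministic coefficients, \eqref{hautus} is the Hautus test for
$(A+A_1,B+B_1)$. The matrix $\bM(0)$ governs long finite horizons.

\begin{theorem}\label{thm3}
Assume {\rm(B)}, {\rm(St)} and {\rm(S)} on the half-line. For each finite $T\ge1$ let a
terminal weight with $|G_T|\le K_0$ be given, and let {\rm(C)} hold on $[0,T]$ with
$\delta$ independent of $T$. Let $\Psi(v)=\int_0^TF(v(t))dt$, where $F\in C^2(\RR^d)$ and
$0\le\nabla^2F\le K_0I$. Then \eqref{ric} has a stabilizing solution on the half-line, and
\begin{equation}\label{steady}
\bM(0)y^\circ+(\nabla F(v^\circ),0)=0
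\end{equation}
has a unique solution $y^\circ=(v^\circ,\ell^\circ)\in\RR^{2d}$. The half-line feedback
\eqref{fb} with the constant input $y^\circ$ generates a stationary solution $w^\circ$ of
the state equation, with $\EE w^\circ=v^\circ$. The optimal pair $w_T^*$ on $[0,T]$ satisfies
\[
\|X_T^*(t)-X^\circ(t)\|+\|(w^*_T-w^\circ)1_{I_t}\|
\le K(1+\|\xi\|)\big(e^{-ct}+e^{-c(T-t)}\big),\qquad0\le t\le T,
\]
with $K,c$ independent of $T$ and $\xi$.
\end{theorem}

The convexity hypothesis of Theorem \ref{thm3} holds, for instance, if $\bQ\ge\delta I$ and
$\bQ_1,G_T\ge0$.

\begin{example}
Let $n=m=1$, $q,\tau>0$, $\eta(t)=\sgn(W(t)-W(t-\tau))$, and
\[
dX=(-X+\eta\,\EE u)\,dt,\qquad J=\EE\int_0^\infty(u^2-qX^2)\,dt.
\]
The stabilizing solution is $P=-q/2$, with $\Xi=0$ and $\Sigma=\Upsilon=\kappa_0=1$. Here
$M=\gamma$, $p=(0,\eta\phi)$ and $\phi(t)=\EE_t\int_t^\infty e^{t-s}(P\eta b+\lambda)ds$. The
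process $\eta$ is centered, with covariance $\frac2\pi\arcsin((1-s/\tau)^+)$ at lag $s\ge0$.
Hence $\bG\ge I$ and
\[
\det\bM(z)=1-qk(z),\qquad k(z)=\frac2\pi\int_0^\tau e^{-s}\cosh(zs)\arcsin(1-s/\tau)\,ds.
\]
We have $|k(z)|\le k(\re z)$ and $k(i\omega)\to0$ as $|\omega|\to\infty$. So (C) holds exactly
when $qk(0)<1$, and then $\kappa_*=\min(1,\sigma)$, where $\sigma>0$ solves $qk(\sigma)=1$.
The law of $\eta(t)$ does not depend on $\tau$, but the threshold $1/k(0)$ takes every value
in $(1,\infty)$. Thus no test based on the one-time laws of the coefficients can replace
\eqref{freq}. Also $\det\bM$ is not rational, whereas it is rational for constant
deterministic coefficients.
\end{example}

\section{A preliminary problem without mean field}

Let $J^0$ be the cost with $\bQ_1=0$. We remove the means by multiplying by random signs. This
adapts a device from the theory with deterministic coefficients, where a single centered
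multiplier suffices (cf.\ \cite{S}).

\begin{lemma}\label{signs}
Conditions {\rm(S)} and {\rm(C)} imply the same conditions for $0$-pairs and $J^0$.
\end{lemma}
\begin{proof}
For $t>0$ put $\epsilon_k=\sgn(W(t/k)-W(t/(k+1)))$. These signs are orthonormal and
$\cF_t$-measurable. By Bessel's inequality, $\EE[\epsilon_kw]\to0$ in $L^2(t,T)$ for every
$w\in L^2_\FF$. Consequently $\epsilon_kv_k\to0$ weakly in $L^2_\FF$ for every bounded
deterministic sequence $v_k$ in $L^2(t,T)$.

Take pairs $w_k$ from $(t,\epsilon_k\xi)$ as in (S). Then $\epsilon_kw_k$ is a $0$-pair from
$(t,\xi)$ with forcing $\epsilon_k(\bA_1\EE w_k,\bC_1\EE w_k)$, which tends weakly to zero.
The solutions $(w,f,g)$ of \eqref{gen} form a closed affine space, so a weak limit point of
$\epsilon_kw_k$ is an unforced $0$-pair of norm at most $K_1\|\xi\|$. For $t=0$, first use
$u=0$ up to time $1\wedge(T/2)$.

Now let $w$ be a $0$-pair from $(t,0)$ with $t>0$. Then $\epsilon_kw$ is a mean-field pair with
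forcing $-(\bA_1\EE[\epsilon_kw],\bC_1\EE[\epsilon_kw])$, which tends to zero in norm.
Lemma \ref{forcing} gives $w_k'\to0$ such that $\epsilon_kw+w_k'$ is an unforced mean-field pair
from $(t,0)$. Applying (C) and letting $k\to\infty$ yields $J^0(w)\ge\delta\|w\|^2$. If $w$ starts
from $(0,0)$, restrict it to $[t,T]$, subtract a $0$-pair from $(t,X(t))$ of norm at most
$K_1\|X(t)\|$, and let $t\downarrow0$.
\end{proof}

We shall use the following observation. Let $P=P(0)+V+\int\Lambda\cdot d\bW$, with $V$ predictable
and of finite variation. Then $\tilde P(t,\zeta)=P(t)$ at every atom $(t,\zeta)$ of $N$. By the
compensation formula, a bound on $P$, or an inequality between two such processes, passes to
$\tilde P(t,\zeta)$ almost everywhere for $dt\,d\mu\,d\mathbb P$.

\begin{lemma}\label{bmo}
For a stabilizing solution, $\Sigma$, $\bH_2$ and the last $m$ rows of $\bH_1$ are bounded. Moreover
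\[
|\Xi|\le K(1+|\Lambda|),\qquad|\bH_1^\top w|\le K(|w|+|\Lambda||X_-|),\qquad
\EE_t\int_{I_t}|\Lambda|^2ds\le K.
\]
\end{lemma}
\begin{proof}
All but the last bound follow from the definitions and the observation, as does
$|H_0|\le K(1+|\Lambda|)$. Let $\tau\in I_t$ be a localizing stopping time. Take the trace in
\eqref{ric}, and then apply It\^o's formula to $|P|^2$. With $\vartheta=\tr(H\Sigma^{-1}H^\top)$
we get
\[
\EE_t\int_t^\tau\vartheta\,ds\le K+K\EE_t\int_t^\tau|\Lambda|ds,\qquad
\EE_t\int_t^\tau|\Lambda|^2ds\le K+K\EE_t\int_t^\tau(|\Lambda|+\vartheta)ds.
\]
Young's inequality and monotone convergence finish the proof.
\end{proof}

The construction of $P$ follows the dynamic programming approach of \cite{T2,ZDM,DWXZ}. The
perturbation of the control weight is borrowed from \cite{SXY}, and the use of the flow between
jumps from \cite{DWXZ}. We give the proof because we need $T=\infty$ and infinite $\nu$.

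\begin{proof}[The proof of Lemma \ref{lric}]
Let $P$ be a bounded solution with $\Sigma\ge cI$. It\^o's formula, localization and
Lemma \ref{energy} give, for every $0$-pair from $(t,\xi)$,
\begin{equation}\label{square}
J^0(w)=\EE\<P(t)\xi,\xi\>+\|\Sigma^{1/2}\tilde u\|_t^2.
\end{equation}
A stabilizing solution therefore represents the minimum of $J^0$, and so it is unique. Now assume
(S) and (C).

\emph{Step 1: the value.} By Lemma \ref{signs}, Lemma \ref{datko} applies to $0$-pairs and $J^0$.
The first-order condition shows that the map from $\xi$ to the minimizer commutes with
multiplication by indicators of events in $\cF_t$. Hence the minimum is $\EE\<P(t)\xi,\xi\>$ for
a symmetric $\cF_t$-measurable matrix with $|P(t)|\le K$, and $P(T)=G$. Concatenation of pairs
shows that
\begin{equation}\label{sub}
\<P(s)X(s),X(s)\>+\int_t^s\<\bQ w,w\>dr
\end{equation}
is a submartingale for every locally square integrable control, and a martingale for the optimal one.

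\emph{Step 2: $P$ is a semimartingale.} Let $\varepsilon=s-t\le1$, $\mathsf d=\EE_t[P(s)-P(t)]$ and
$\mathsf s^2=\EE_t|P(s)-P(t)|^2$. Start from a unit vector $x$ with $u=0$. Then
$|\EE_t[X(s)-x]|+\EE_t|X(s)-x|^2\le K\varepsilon$. The submartingale inequality gives
$\<\mathsf dx,x\>\ge-K(\varepsilon+\mathsf s\sqrt\varepsilon)$. Therefore
\[
|\mathsf d|\le\tr\mathsf d+K(\varepsilon+\mathsf s\sqrt\varepsilon),\qquad
\mathsf s^2\le\EE_t|P(s)|^2-|P(t)|^2+K|\mathsf d|.
\]
Take expectations and sum over a partition of an interval of length at most one. The sums
$S_1=\sum\EE|\mathsf d|$ and $S_2=\sum\EE\mathsf s^2$ satisfy $S_1\le K(1+\sqrt{S_2})$ and
$S_2\le K(1+S_1)$. They are thus bounded independently of the partition, and $P$ is a quasimartingale
on bounded intervals.

In particular $P$ has one-sided limits along the rationals. Letting $s\downarrow t$ in the martingale
\eqref{sub} gives $P(t+)=P(t)$ a.s., so $P$ has a c\`adl\`ag version. Rao's theorem
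\cite[Chapter III]{P} and martingale representation give $P=P(0)+V+\int\Lambda\cdot d\bW$, with $V$
predictable of finite variation. The martingale part has bounded jumps, so $|\Lambda|^2$ is a.s.\
locally integrable. By It\^o's formula, the predictable finite variation part of \eqref{sub} is the measure
\begin{equation}\label{meas}
\<dV\,X_-,X_-\>+\<\bH w,w\>\,ds.
\end{equation}
It is nonnegative, and it vanishes for optimal pairs.

\emph{Step 3: the optimal feedback.} Let $\dot V$ be the density of the absolutely continuous part of
$V$. Fix rational vectors $x,u_0$. On each dyadic interval of length $2^{-k}$, start from $x$ and use
the constant control $u_0$. The resulting states satisfy $\EE|X^k(s)-x|^2\le K2^{-k}$, so they converge
to $x$ a.e. From \eqref{meas} we obtain $\diag(\dot V,0)+\bH\ge0$ a.e., and in particular $\Sigma\ge0$.

The same reasoning applies to the cost $J^0-\frac\delta2\|u\|^2$, whose value matrix is at most $P$.
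By the observation preceding Lemma \ref{bmo}, its nonnegative matrix $\Sigma'$ is at most
$\Sigma-\frac\delta2I$. Thus $\Sigma\ge\frac\delta2I$. The density of \eqref{meas} is now the sum of
two nonnegative terms,
\[
\<(\dot V+H_0-H\Sigma^{-1}H^\top)X,X\>+\<\Sigma\tilde u,\tilde u\>.
\]
Hence $\tilde u=0$ for every optimal pair.

\emph{Step 4: the equation.} The optimal state from $(r,x)$ is therefore $\Phi x$, where
$d\Phi=dZ\,\Phi_-$, $\Phi(r)=I$, and $dZ=\bA\binom I\Xi ds+\bC\binom I\Xi\cdot d\bW$. Polarizing
\eqref{meas} in $x$ gives
\[
\Phi_-^\top\big[dV+(H_0-H\Sigma^{-1}H^\top)ds\big]\Phi_-=0\quad\text{after time }r.
\]
Let $\tau_r$ be the first time after $r$ at which $Z$ has a jump of norm greater than $1/2$. A matrix
stochastic exponential and its left limits are invertible if all jumps of the driver have norm at most
$1/2$ \cite[Chapter V]{P}. Removing the large jumps of $Z$, we see that $\Phi_-$ is invertible on
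$(r,\tau_r]$. Large jumps are isolated, so these intervals, for rational $r$, cover all positive times.
This proves \eqref{ric}.

\emph{Step 5: the solution is stabilizing.} By \eqref{square} and Lemma \ref{signs}, the map
$w\mapsto\tilde u$ on $0$-pairs from $(t,0)$ is bounded above and below. We show that its closed range
is all of $L^2_\FF$. Given $\tilde u$, solve the closed-loop equation from $(t,0)$, and let
$\tau=k\wedge T\wedge\inf\{s:\int_t^s|u|^2dr\ge k\}$ for $k>t$. Choose finitely valued stopping times
$\tau_j\downarrow\tau$. Use $u$ until $\tau$, the zero control on $(\tau,\tau_j]$, and the optimal
control afterwards. This is a $0$-pair with image
$\tilde u1_{[t,\tau]}-\Xi X_-1_{(\tau,\tau_j]}$. The last term is dominated by its value for $j=1$,
which is in $L^2_\FF$. Letting $j\to\infty$ and then $k\to\infty$ puts $\tilde u$ in the range. Adding
the optimal pair from $(t,\xi)$ and using pathwise uniqueness for the closed-loop equation gives the
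required bound.
\end{proof}

\section{Extended Lagrange multiplier method}

\subsection{The control for fixed means and multipliers}

In this subsection we assume only (B) and the existence of a stabilizing solution. Let $w,w'$ solve the
unforced equation \eqref{gen} with inputs $v,v'$, and let $\phi$ solve \eqref{bsde} with input $y$.
It\^o's formula gives, up to local martingales,
\begin{align}
d\<PX,X'\>&=\big[\<\Sigma\tilde u,\tilde u'\>+\<\bH_1v,w'\>+\<\bH_1v',w\>
+\<(\bH_2-\bQ_1)v,v'\>-\<\bQ w,w'\>\big]dt,\label{ito1}\\
d\<\phi,X'\>&=\big[\<M,\tilde u'\>+\<p,v'\>-\<\bH_1v+\ell,w'\>\big]dt.\label{ito2}
\end{align}
By Lemmas \ref{energy} and \ref{bmo} and the Cauchy--Schwarz inequality, every $v$-pair satisfies
\begin{equation}\label{H1}
\int_t^T\big(\EE|\bH_1^\top w|\big)^2ds\le K\big(\|\xi\|^2+\|(w,v)\|_t^2\big).
\end{equation}
As $v$ and $v'$ are deterministic, the terms containing the unbounded matrix $\bH_1$ are thus integrable.

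\begin{lemma}\label{param}
The map $w\mapsto\tilde u$ is a bijection from the $v$-pairs from $(t,\xi)$ onto $L^2_\FF$, and
$\|w\|_t\le K(\|\xi\|+\|(v,\tilde u)\|_t)$.
\end{lemma}
\begin{proof}
Localizing \eqref{ito1} with $w'=w$ and using \eqref{H1} gives
$\|\tilde u\|_t\le K(\|\xi\|+\|(w,v)\|_t)$. Lemma \ref{forcing}, applied to the system without
mean-field terms, gives one $v$-pair of norm at most $K(\|\xi\|+\|v\|_t)$. All others differ from it by
$0$-pairs from $(t,0)$, to which the stabilizing property applies.
\end{proof}

\begin{proof}[The proof of Lemma \ref{lbsde}]
Consider a solution with $e^{-\kappa t}\phi$ bounded, and take $w'=w^{t,x}$ in \eqref{ito2}. The local
martingale is dominated by an integrable variable on bounded intervals. For $T=\infty$ the boundary
term vanishes because $\kappa<\kappa'$. Hence
\begin{equation}\label{rep}
\<\phi(t),x\>=\EE_t\int_t^T\<\bH_1v+\ell,w^{t,x}\>ds.
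\end{equation}
This proves uniqueness. Applied to $x$ times an indicator, \eqref{decay} also holds conditionally on
$\cF_t$. So for $|x|=1$, Lemma \ref{bmo} gives
\begin{equation}\label{kernel}
\begin{aligned}
&\int_t^Te^{2\kappa(s-t)}\big(\EE_t[|\bH_1^\top w^{t,x}|+|w^{t,x}|]\big)^2ds\\
&\qquad\le K\int_t^Te^{2\kappa(s-t)}
\big(\EE_t|w^{t,x}|^2+\EE_t|\Lambda|^2\,\EE_t|X^{t,x}|^2\big)ds\le K.
\end{aligned}
\end{equation}
Thus $|\phi(t)|\le K[y]_t$. Lemma \ref{bmo} also gives $|M|+|p|\le K(|\phi|+|\psi|+|y|)$, and it bounds
the driver by $K(1+|\Lambda|)(|\phi|+|\psi|+|y|)$. Put $\varepsilon=\|(1+|\Lambda|)\phi1_{I_t}\|$, which
is at most $K[y]_t$. It\^o's formula for $|\phi|^2$, with localization, gives
\begin{equation}\label{psi}
\|\psi1_{I_t}\|^2\le2\|\phi((t+1)\wedge T)\|^2+K\varepsilon^2+K\varepsilon[y]_t.
\end{equation}
This proves \eqref{est}.

For existence let $\tau_j=j\wedge T\wedge\inf\{s:\int_0^s|\Lambda|^2dr\ge j\}$. Multiply the driver by
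$1_{[0,\tau_j]}$ and impose the value zero at $j\wedge T$. Picard iteration with the bounded weight
$\exp(K\int_0^{s\wedge\tau_j}(1+|\Lambda|)^2dr)$, as in \cite{EH}, gives a square integrable solution
$(\phi_j,\psi_j)$ vanishing after $\tau_j$. It satisfies \eqref{rep} with the factor $1_{[0,\tau_j]}$
inserted, and hence \eqref{est} uniformly in $j$. By dominated convergence $\phi_j(t)$ converges a.s.\
for each $t$. A subsequence of $\psi_j$ converges weakly in $L^2_\FF$ on bounded intervals. The
coefficients of the linear driver are square integrable on those intervals, so each term of the
integrated equation converges weakly in $L^1(\Omega)$. The limit solves \eqref{bsde} and satisfies
\eqref{est}.

Finally let $y_k\to0$ weakly for the norm $[\,\cdot\,]_0$. By \eqref{rep} and \eqref{kernel},
$\phi_k(t)\to0$ a.s.\ for each $t$, boundedly on bounded intervals. Then $\varepsilon_k\to0$ by dominated
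convergence, and \eqref{psi} gives $\psi_k\to0$ on bounded intervals. This is the compactness assertion.
\end{proof}

Given $y$, let $w$ solve the unforced equation \eqref{gen} with input $v$ and $\tilde u=-\Sigma^{-1}M$.
Put $Y=PX+\phi$ and
\[
\cE(w,y)=(\cE_1,\cE_2)=\big(\EE[\bH_1^\top w+\bH_2v+p]-\ell,\ \EE w-v\big).
\]
The preceding estimates allow us to take expectations in \eqref{ito1} and \eqref{ito2}. Interchanging
primed and unprimed objects in \eqref{ito2}, we obtain, for every input $y'$,
\begin{equation}\label{id1}
\<\cE(w,y),y'\>=\mathfrak c(y,y')-\frac d{dt}\EE\<\phi',X\>.
\end{equation}
Adding \eqref{ito1} and \eqref{ito2}, we obtain, for every $v'$-pair $w'$,
\begin{equation}\label{id2}
\EE\big[\<\bQ w,w'\>+\<\bQ_1v,v'\>\big]+\<\ell,\EE w'-v'\>+\frac d{dt}\EE\<Y,X'\>=\<\cE_1,v'\>.
\end{equation}
Both identities are local in time and need only local square integrability.

For $y\in L^2$, write $w[\xi,y]$ for this solution started from $(0,\xi)$. By Lemma \ref{param} it is a
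$v$-pair of norm at most $K(\|\xi\|+\|y\|)$. Integrating \eqref{id1}, first for $y=0$ and then in
general, gives
\begin{equation}\label{grad}
\<r_\xi,y'\>_{L^2}=\EE\<\phi'(0),\xi\>,\qquad\cE(w[\xi,y],y)=\cM y+r_\xi.
\end{equation}
Let $\fb(w,v;w',v')=\EE\{\<GX(T),X'(T)\>+\int_0^T(\<\bQ w,w'\>+\<\bQ_1v,v'\>)dt\}$. For $w=w[\xi,y]$ and a
$v'$-pair $w'$ from $(0,0)$, integration of \eqref{id2} gives
\begin{equation}\label{foc}
\fb(w,v;w',v')+\<\ell,\EE w'-v'\>_{L^2}=\<\cE_1,v'\>_{L^2}.
\end{equation}

\begin{lemma}\label{lagr}
The pair $w[\xi,y]$ minimizes $\fb(w,v;w,v)+2\<\ell,\EE w-v\>_{L^2}$ over the $v$-pairs from $(0,\xi)$.
For $\xi=0$ the minimum is $\<\cM y,y\>_{L^2}$.
\end{lemma}
\begin{proof}
Equation \eqref{foc} with $v'=0$ is the first-order condition, and the functional is convex by
\eqref{square}. For $\xi=0$, take $(w',v')=(w,v)$ in \eqref{foc}, add $\<\ell,\cE_2\>_{L^2}$, and use
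\eqref{grad}.
\end{proof}

\subsection{The equation for the means and multipliers}

Under (S), for each $\rho\in L^2(0,T;\RR^d)$ there are $v'$ and a $v'$-pair $w'$ from $(0,0)$ with
\begin{equation}\label{onto}
\EE w'-v'=\rho,\qquad\|(w',v')\|\le K\|\rho\|.
\end{equation}
Indeed, apply Lemma \ref{forcing} with forcing $-(\bA_1\rho,\bC_1\rho)$. So the constraint is surjective
when the control and the means vary together, although it is not when the means are fixed. This permits
the classical saddle point estimate of Brezzi \cite{B}.

\begin{proof}[The proof of Theorem \ref{thm1}]
(i) Let $\cM y=(\rho_1,\rho_2)$ and $w=w[0,y]$. By \eqref{grad}, $\cE_1=\rho_1$ and $\EE w-v=\rho_2$. Take
$(w',v')$ from \eqref{onto} with $\rho=\rho_2$. Then $w-w'$ is a mean-field pair from $(0,0)$. Testing
\eqref{foc} with it gives
\[
\delta\|w-w'\|^2\le J(w-w')\le K\|\cM y\|\,\|w-w'\|.
\]
Hence $\|(w,v)\|\le K\|\cM y\|$. Testing \eqref{foc} with the pair from \eqref{onto} for $\rho=\ell$ now
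gives $\|\ell\|\le K\|\cM y\|$. Thus the self-adjoint operator $\cM$ is bounded below, and so invertible.

If $T<\infty$, each term of the form of $\cM-\bM_\infty$ contains a factor $\phi,\psi,\phi'$ or $\psi'$.
This operator is compact by Lemma \ref{lbsde}. If $\bM_\infty$ were not essentially bounded below, there
would be unit vectors $y_k\in L^2$, with supports of measure tending to zero, such that
$\bM_\infty y_k\to0$. They tend weakly to zero, so $\cM y_k\to0$, which is impossible.

(ii) The objective is continuous and strongly convex on the closed affine space of mean-field pairs from
$(0,\xi)$. It has a unique minimizer $w^*$. Since $\Psi$ is continuous, a pair $w$ in this space is optimal
exactly when, for some $\rho\in\partial\Psi(\EE w)$,
\begin{equation}\label{opt}
\fb(w,\EE w;w',\EE w')+\<\rho,\EE w'\>_{L^2}=0\quad\text{for all mean-field pairs $w'$ from }(0,0).
\end{equation}
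For a fixed $\rho\in L^2$, at most one pair satisfies \eqref{opt}, by (C). If $\cM y+r_\xi+(\rho,0)=0$,
then \eqref{grad} and \eqref{foc} show that $w[\xi,y]$ has mean $v$ and is that pair. Every solution of
\eqref{main} therefore gives $w[\xi,y]=w^*$, which is \eqref{fb}. Conversely, if $\rho$ is a subgradient
for which $w^*$ satisfies \eqref{opt}, then $y=-\cM^{-1}(r_\xi+(\rho,0))$ solves \eqref{main}. If $\Psi$ is
differentiable, $\rho=\nabla\Psi(\EE w^*)$ is unique, and so is $y$.

(iii) By Lemma \ref{lagr}, the mean-field pair $w[\xi,(v,\ell)]$ has quadratic cost at most $J(w^*)$. It has
the same mean as $w^*$, so it equals $w^*$.
\end{proof}

\section{Optimal mean field for stationary coefficients}

Throughout this section (St) holds. The next two lemmas assume a stabilizing solution on the half-line. We
may take $\kappa<\kappa_0$ as large as needed, since by \eqref{rep} the solution of \eqref{bsde} does not
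depend on this choice. By the same formula, the solution after time $t$ depends only on $y$ after time $t$.

Put $\hat y(z)=\int_\RR e^{zt}y(t)dt$. Let $\cM_\RR$ be the operator of the form
$\int_\RR\mathfrak c(y,y')dt$ on $L^2(\RR)$. For $y=(0,\ell)$ put $\cB\ell=(\EE p-\ell,M)$.

\begin{lemma}\label{symbol}
{\rm(i)} $\bM$ is analytic and $\bG$ is continuous. The matrix $\bM(i\omega)$ is Hermitian and nonpositive on
$\{v=0\}$, and $\bM(-i\omega)=\overline{\bM(i\omega)}$.

{\rm(ii)} As $|\im z|\to\infty$, $\bM(z)\to\bM_\infty$ uniformly in $|\re z|\le\sigma$, for each
$\sigma<\kappa_0$. Also $\bG(i\omega)\to\diag(I_n,2I_m)$ as $|\omega|\to\infty$.

{\rm(iii)} $\bM_\infty$ is invertible if and only if $\Upsilon$ is. If $\Upsilon>0$, it has exactly $d$ positive
eigenvalues.

{\rm(iv)} $\cM_\RR$ is the Fourier multiplier with symbol $\bM(i\omega)$, and
\[
\EE\int_\RR|\cB\ell|^2dt
=\frac1{2\pi}\int_\RR\<\bG(i\omega)\hat\ell(i\omega),\overline{\hat\ell(i\omega)}\>\,d\omega.
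\]
\end{lemma}
\begin{proof}
The map $z\mapsto e^{-zt}y_0$ is analytic for the norm $[\,\cdot\,]_0$ when $\re z>-\kappa$. By \eqref{harm},
both matrices can be computed by integration over $[0,1]$. Together with \eqref{form}, this gives (i). By the
Riemann--Lebesgue lemma, $e^{\pm zt}y_0\to0$ weakly as $|\im z|\to\infty$ with $|\re z|\le\sigma<\kappa$. The
compactness in Lemma \ref{lbsde} gives (ii).

In the quadratic form of $\bM_\infty$, the variable $\lambda$ occurs only in $-2\<\lambda,a\>$. A linear shift of
$\lambda$ absorbs all other terms containing $a$. What remains is
\[
\EE\big[\<(R_1+\mu(\bD_1^\top\tilde P\bD_1))b,b\>
-\<\Sigma^{-1}(\Delta b+\gamma),\Delta b+\gamma\>\big]-2\<\gamma,b\>.
\]
Completing the square in $\gamma$ shows that $\bM_\infty$ is congruent to
$\diag(I_n,-I_n,-\EE[\Sigma^{-1}],\Upsilon)$. This proves (iii).

If $\hat y(i\,\cdot)$ is continuous with compact support, then
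$y=\frac1{2\pi}\int e^{-i\omega t}\hat y(i\omega)d\omega$ is a Bochner integral for each norm $[\,\cdot\,]_s$. By
\eqref{est} and \eqref{harm}, the Hilbert-space-valued function $(\phi,\psi)(t)\circ\theta_{-t}$ is the
corresponding superposition of the functions $e^{-i\omega t}(\phi_0,\psi_0)$. Composition with $\theta_{-t}$
preserves expectations and makes the coefficients constant in time. Plancherel's theorem and density give (iv).
\end{proof}

For an input $y$ and an integer $j$, let $w_j$ be the $v1_{I_j}$-pair from $(j,0)$ with
$\tilde u=-\Sigma^{-1}M1_{I_j}$, extended by zero to the left. Lemma \ref{param}, \eqref{decay} and \eqref{est} give
\begin{equation}\label{block}
\|X_j(s)\|+\|w_j\|_s\le Ke^{-\kappa(s-j)^+}[y]_j.
\end{equation}

\begin{lemma}\label{mode}
Let $y=e^{-zt}y_0$ with $0\le\re z<\kappa_0$. The unforced equation \eqref{gen} with input $v$ and
$\tilde u=-\Sigma^{-1}M$ has a locally square integrable solution $w$ on $\RR$ such that $e^{zt}w$ is stationary
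and $\cE(w,y)=e^{-zt}\bM(z)y_0$.
\end{lemma}
\begin{proof}
Take $\kappa>\re z$. By \eqref{block}, $w=\sum_jw_j$ converges on bounded intervals to a solution with
$\|X(s)\|\le Ke^{-s\re z}$. It is the only solution with such a bound: apply \eqref{decay} to the difference of two
and let the initial time tend to $-\infty$. Uniqueness implies that $e^{zt}w$ is stationary. For $y'=e^{zt}y_0'$, the
function $\EE\<\phi',X\>$ is then constant, and \eqref{id1} gives the formula.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm2}(i)]
By Lemma \ref{lric}, we may assume in both directions that a stabilizing solution exists.

\emph{Step 1: a dual form of} (S). For $(v,\tilde u)\in L^2\times L^2_\FF$, let $\cC(v,\tilde u)=\EE w-v$, where $w$
is the pair from $(0,0)$ given by Lemma \ref{param}. If (S) holds, $\cC$ is onto by \eqref{onto}. If $\cC$ is onto, it
has a bounded right inverse. Solving $\cC(v,\tilde u)=-\EE w^{0,\xi}$ then gives a mean-field pair $w+w^{0,\xi}$ of
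norm at most $K\|\xi\|$. By stationarity this proves (S) at every initial time. Identity \eqref{ito2} with
$y=(0,\ell)$ says that $\cC^*=\cB$ on $(0,\infty)$. Hence (S) is equivalent to
\begin{equation}\label{obs}
\EE\int_0^\infty|\cB\ell|^2dt\ge c\int_0^\infty|\ell|^2dt\quad\text{for all }\ell\in L^2(0,\infty;\CC^d).
\end{equation}

\emph{Step 2: \eqref{obs} is equivalent to \eqref{hautus}.} Taking $\ell=e^{-zt}\ell_0$ in \eqref{obs} gives
$\bG(z)\ge cI$ for $\re z>0$, and by continuity for $\re z\ge0$.

Conversely, assume \eqref{hautus}. By Lemma \ref{symbol}, $\bG(i\omega)\ge cI$. Extending $\ell$ by zero, we get
\[
c\|\ell\|^2\le\EE\int_0^\infty|\cB\ell|^2dt+\EE\int_{-\infty}^0|\cB\ell|^2dt.
\]
At negative times $\cB\ell$ depends only on $(\phi,\psi)$. Its restriction to $(-j,0)$ is compact in $\ell$, and its
norm on $(-\infty,-j)$ is at most $Ke^{-\kappa j}\|\ell\|$ by \eqref{est}. So the last term is the squared norm of a
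compact operator applied to $\ell$. It follows that $\cB$ on the half-line has closed range and finite-dimensional kernel.

This kernel is invariant under the left shifts $\ell\mapsto\ell(\cdot+s)$, $s\ge0$, because the coefficients are
stationary and $\cB\ell$ depends only on the future of $\ell$. If it were nonzero, the shift semigroup would have an
eigenvector in it. Such a vector has the form $e^{-zt}\ell_0$ with $\re z>0$. Then $\bG(z)\ell_0=0$, contrary to
\eqref{hautus}. So $\cB$ is injective with closed range, which is \eqref{obs}.

\emph{Step 3: {\rm(S)} and {\rm(C)} imply \eqref{freq}.} Let $y$ have compact support and put $y_s=y(\cdot-s)$ for
large $s$. For $y'\in L^2(0,\infty)$, extended by zero, \eqref{est} bounds
$|\int_{-\infty}^0\mathfrak c(y_s,y')dt|$ by $K_ye^{-\kappa s}\|y'\|$. By Theorem \ref{thm1},
\[
c\|y\|\le\|\cM y_s\|\le\|\cM_\RR y\|+K_ye^{-\kappa s}.
\]
Thus $\cM_\RR$ is bounded below. By Lemma \ref{symbol}, all the matrices $\bM(i\omega)$, their limit $\bM_\infty$, and
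$\Upsilon$ are invertible. Replacing $\bQ_1$ by $\bQ_1+sI$ with $s\ge0$ preserves (S), (C) and $P$, and changes
$\Upsilon$ to $\Upsilon+sI$. This matrix is therefore invertible for all $s\ge0$, so $\Upsilon>0$.

\emph{Step 4: \eqref{freq} implies} (C). The Hermitian matrices $\bM(i\omega)$ are invertible and continuous on
$\RR\cup\{\infty\}$. Each has exactly $d$ positive eigenvalues, as $\bM_\infty$ does. The positive spectral subspace
meets $\{v=0\}$ only at zero, so it is a graph $\ell=\mathbf L(\omega)v$. By continuity and compactness, $\mathbf L$ is
bounded and the positive eigenvalues are bounded away from zero. Also
$\mathbf L(-\omega)=\overline{\mathbf L(\omega)}$.

Let $w$ be a mean-field pair from $(0,0)$, and extend $v=\EE w$ by zero. Define a real function $\ell\in L^2(\RR)$ by
$\hat\ell(i\omega)=\mathbf L(\omega)\hat v(i\omega)$, and put $y=(v,\ell)$. At negative times $v=0$, so
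$\mathfrak c(y,y)\le0$ there. Lemmas \ref{lagr} and \ref{symbol} give
\[
J(w)\ge\int_0^\infty\mathfrak c(y,y)dt\ge\int_\RR\mathfrak c(y,y)dt\ge c\|v\|^2.
\]
By Lemma \ref{param}, $w$ is the sum of a $0$-pair from $(0,0)$ and a pair of norm at most $K\|v\|$. By \eqref{square}
and the stabilizing property, $J^0$ is coercive on such $0$-pairs. Hence $J(w)\ge c\|w\|^2-K\|v\|^2$. A positive
combination of the two lower bounds gives (C).
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm2}(ii)]
Let $\sigma_*$ be the right side of \eqref{rate}. Fix $0<\sigma<\sigma_*$ and $\kappa\in(\sigma,\kappa_0)$. Extend
$y=-\cM^{-1}r_\xi$ by zero; by \eqref{H1}, $\|y\|\le K\|\xi\|$. For $y'\in L^2(\RR)$, \eqref{grad} and \eqref{est} give
\[
\Big|\int_\RR\mathfrak c(y,y')dt\Big|
=\Big|\int_{-\infty}^0\mathfrak c(y,y')dt-\EE\<\phi'(0),\xi\>\Big|
\le K\|\xi\|\sum_{j\ge0}e^{-\kappa j}[y']_{-j}.
\]
Since $[y']_{-j}\le e^{\sigma j}\|e^{-\sigma|t|}y'\|$, the function $\rho=\cM_\RR y$ satisfies
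$\|e^{\sigma|t|}\rho\|\le K\|\xi\|$. On the strip $0\le\re z\le\sigma$, the matrix $\bM(z)^{-1}$ is analytic, and it is
bounded by Lemma \ref{symbol}. Thus $\hat y=\bM^{-1}\hat\rho$ extends analytically to the strip, with $L^2$ norm at most
$K\|\xi\|$ on vertical lines. The Paley--Wiener theorem gives $\|e^{\sigma t}y\|\le K\|\xi\|$, so
$[y]_j\le Ke^{-\sigma j}\|\xi\|$. As $w^*=w^{0,\xi}+\sum_{j\ge0}w_j$, \eqref{block} yields
$\|w^*\|_s\le Ke^{-\sigma s}\|\xi\|$. Hence $\kappa_*\ge\sigma_*$.

Next suppose that $\bM(z)y_0=0$ with $y_0\ne0$ and $0<\re z<\kappa_0$. Take $y$ and $w$ from Lemma \ref{mode}. On the
half-line, \eqref{grad} gives $\cM y+r_{X(0)}=0$. So $X(0)\ne0$, and the real and imaginary parts of $w$ are optimal
pairs. Since $\|w\|_s$ is a positive multiple of $e^{-s\re z}$, we get $\kappa_*\le\re z$.

Finally take independent symmetric $\cF_0$-measurable signs $\epsilon_k$. They tend to zero weakly$^*$ in $L^\infty$.
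By \eqref{H1} and dominated convergence, $r_{\epsilon_k\xi}\to0$. The optimal pair from $\epsilon_k\xi$ therefore differs
from $\epsilon_kw^{0,\xi}$ by a term tending to zero in norm. So every uniform decay bound for the optimal pairs holds for
$w^{0,\xi}$. By stationarity and Lemma \ref{energy}, it gives \eqref{decay} with the same rate. Hence $\kappa_*\le\kappa_0$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm3}]
Condition (S) passes to $[0,T]$ by restriction. Condition (C) passes to the half-line as $T\to\infty$, by
Lemma \ref{energy}. So Theorem \ref{thm2} applies, and by Step 4 of its proof $\bM(0)$ is invertible with exactly $d$
positive eigenvalues.

Let $\bR$ be the upper left $d\times d$ block of $\bM(0)^{-1}$. We claim that $\bR\ge0$. If $\bM(0)y=(\rho,0)$, then
$\<\bR\rho,\rho\>=\<v,\rho\>=\<\bM(0)y,y\>$, and $y$ is $\bM(0)$-orthogonal to $\{v=0\}$. Were this number negative,
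$\bM(0)$ would be nonpositive on a subspace of dimension $d+1$, which is impossible.

Equation \eqref{steady} is equivalent to $v^\circ=-\bR\nabla F(v^\circ)$ together with a formula for $\ell^\circ$. The only
solution of this equation is $v^\circ=\bR^{1/2}x$, where $x$ is the unique minimizer of $\frac12|x|^2+F(\bR^{1/2}x)$.
Lemma \ref{mode} with $z=0$ gives a stationary $w^\circ$ with $\EE w^\circ=v^\circ$ and $\cE_1=-\nabla F(v^\circ)$.

Put $\bar w=w_T^*-w^\circ$, and let $\hat\fb$ be the bilinear form of the cost \eqref{cost} on $[0,T]$ with $\bQ_1$ replaced by
\[
\bQ_1+\int_0^1\nabla^2F(v^\circ+s\,\EE\bar w)\,ds.
\]
This cost satisfies (B), (S) and (C) with constants independent of $T$ and $\xi$. Integrate \eqref{id2} for $w^\circ$ over
$[0,T]$ and subtract the result from \eqref{opt}. For every mean-field pair $w'$ from $(0,0)$ we obtain
\begin{equation}\label{layer}
\hat\fb(\bar w,w')=\EE\<\chi,X'(T)\>,\qquad\chi=Y^\circ(T)-G_TX^\circ(T),\quad\|\chi\|\le K.
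\end{equation}
Write $\bar w=w^1+w^2$, where $w^1$ minimizes the modified cost from $(0,\xi-X^\circ(0))$. Lemma \ref{datko} gives
$\|X^1(t)\|+\|w^1\|_t\le K(1+\|\xi\|)e^{-ct}$. The pair $w^2$ starts from zero and also satisfies \eqref{layer}.

Fix $s\le T$. Let $w'$ equal $w^2$ on $[0,s]$ and continue optimally for the modified cost. Then $\hat\fb(w^2-w',w')=0$. By
Lemmas \ref{datko} and \ref{energy},
\[
\delta\|w'\|^2\le\hat\fb(w^2,w')\le K\|X'(T)\|\le Ke^{-c(T-s)}\|X'(s)\|\le Ke^{-c(T-s)}\|w'\|.
\]
Hence $\|w^21_{[0,s]}\|+\sup_{r\le s}\|X^2(r)\|\le Ke^{-c(T-s)}$. Taking $s=(t+1)\wedge T$ completes the proof.
\end{proof}

\end{document}
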